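\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textnormal{\texttt{CORA}}}
\newcommand{\Round}{\textnormal{\texttt{Round}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
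\DeclareMathOperator{\poly}{poly}

\title{The Instance-Dependent Price of Replicability\\ in Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{replicable} algorithm for constrained multi-armed bandits must play the same strategies in two runs that share a seed but not their data. Regret and violation $\widetilde{\mathcal O}(\sqrt T/\rho)$ are known to be attainable when the runs may differ with probability $\rho$. We ask which property of the \emph{instance} sets the coefficient of $\sqrt T/\rho$. For nondegenerate instances, we show that it is an isoperimetric quantity: the \emph{Cheeger constant} $\Gamma$ of the simplex of safe, near-optimal strategies, measured in the metric of the cost noise. With a violation budget $V\ge0$ and shadow prices $\mu$, the optimal regret for large $T$ is $\Theta(\Gamma\sqrt T/\rho)-\|\mu\|_1V$, with universal constants and no logarithmic factors. One algorithm attains this on every nondegenerate instance, and any algorithm can beat it only on a set of measure zero. For independent costs, $\Gamma$ is, up to constants, the $\ell_{2/3}$ quasi-norm of the noise-weighted shadow prices. Correlation between costs can lower it polynomially, but never raises it by more than a constant factor.
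\end{abstract}

\section{Introduction}

An adaptive experiment is hard to reproduce, because noise in early observations changes every later decision. \emph{Algorithmic replicability}~\citep{ILPS} rules this out: two runs that share their internal randomness must behave identically with probability at least $1-\rho$. \citet{Esf} brought this requirement to \emph{multi-armed bandits} (MABs).

\citet{BGSCM} recently extended it to \emph{constrained} MABs, in which a learner with $K$ actions must also keep $m$ unknown expected costs below given thresholds. Their algorithms have regret and violation $\widetilde{\mathcal O}(mK^{5/2}\sqrt T/\rho)$. Given a baseline strategy with safety margin $\lambda$, they avoid violation altogether at the price of a further factor $1/\lambda$. These are worst-case bounds. The only instance-dependent bound in that work is for the problem without constraints, where reward gaps determine the difficulty.

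Gaps cannot play this role once a constraint binds. The optimal strategy is then a mixture whose weights vary continuously with the unknown costs. Long after they have found the right actions, the two runs must keep agreeing on ever finer approximations of those weights. This leads to our question:
\emph{``on a given constrained instance, what determines the price of replicability?''}

\subsection{Original Contributions}

Suppose that $s$ constraints bind at the optimum. Let $\mu\in\R^s_{>0}$ be their \emph{shadow prices} (Lagrange multipliers), and let $\Sigma$ be the covariance of their noise under the optimal strategy. Near the optimum, a strategy is described by its vector $u$ of slacks in these constraints. It is safe if $u\ge0$, and it loses $\mu^\top u$ per round. Safe strategies with small loss thus form a scaled copy of the \emph{regret simplex} $\cP_\mu=\{u\ge0:\mu^\top u\le1\}$. Let $\Gamma$ be the Cheeger constant of $\Sigma^{-1/2}\cP_\mu$, that is, the least ratio of surface area to volume among its subsets.

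Our main result is that the best regret $R$ that can be guaranteed together with violation at most $V$ satisfies
\begin{equation}\label{eq:main}
\frac15\cdot\frac{\Gamma\sqrt T}{\rho}\;\le\;R+\|\mu\|_1V\;\le\;(62+o(1))\cdot\frac{\Gamma\sqrt T}{\rho}.
\end{equation}
Here $\rho\le1/10$ and $0\le V\le T^{5/6}$, and a guarantee must hold for all large $T$ with probability $1-\delta$, where $5e^{-1/\rho^2}\le\delta<1/5$. The upper bound holds on every nondegenerate instance, for one algorithm that knows neither $\mu$ nor $\Sigma$ (Theorem~\ref{thm:upper}). The lower bound holds for every algorithm on almost every such instance (Theorem~\ref{thm:lower} and Corollary~\ref{cor:ae}). The case $V=0$ is the \emph{hard} constraints setting, and $V>0$ gives the trade-off between regret and violation in the \emph{soft} one.

We also evaluate $\Gamma$ (Theorem~\ref{thm:geometry}). In the model of \citet{BGSCM}, different costs are independent, and
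\[
\Gamma=\Theta\bigg(\Big(\sum_{i}(\mu_i\sigma_i)^{2/3}\Big)^{3/2}\bigg),\qquad\sigma_i^2=\Sigma_{ii}.
\]
For correlated costs, this expression remains an upper bound, and an explicit convex program gives $\Gamma$ within a factor $\mathcal O(\sqrt{\log(4s)})$.

Suboptimal actions and non-binding constraints therefore contribute nothing to the leading term. Moreover, $\Gamma\le\pi\sqrt s/\lambda$ and $s\le\min\{m,K-1\}$. On every nondegenerate instance and for large $T$, this improves the regret under hard constraints from $\widetilde{\mathcal O}(mK^{5/2}\sqrt T/(\lambda\rho))$ to at most $\mathcal O(\sqrt{sT}/(\lambda\rho))$.

\subsection{Related Works}

The closest work is that of \citet{BGSCM}, whose model we follow. Without constraints, gap-dependent bounds for replicable MABs are due to \citet{Esf}, \citet{Kom} and \citet{DB}, and \citet{Ahm} prove a worst-case lower bound $\Omega(\sqrt T/\rho)$. On a fixed unconstrained instance the regret is polylogarithmic, so the term that we study does not arise there. Without replicability, \citet{Pac} obtain regret $\widetilde{\mathcal O}(\sqrt T/\lambda)$ under hard constraints. \citet{Gan} show that, even with constant gaps, regret or violation must be $\Omega(\sqrt T)$ on some instance, because the optimum can be located only to precision $T^{-1/2}$. Equation~\eqref{eq:main} measures this obstruction for replicable algorithms, instance by instance.

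The link between replicability and isoperimetry is due to \citet{Hop}, who relate offline replicable mean estimation to tilings of small surface area. Our rounding map is the standard random partition behind such tilings~\citep{KORW,AK}. The role of Cheeger constants in these partitions appears in \citet{AK} and, for general norms, in \citet{Naor}. Joint rounding is also used for replicability by \citet{Kar}, \citet{Ban} and \citet{DB}.

We borrow several other ideas. Refining a pilot estimate by Newton steps is Le Cam's one-step method~\citep{vdV}. The norm $\|\cdot\|_f$ below comes from the affine Sobolev inequality~\citep{Zhang}. Our convex program is similar to those used to shape Gaussian noise in differential privacy~\citep{NT}. Our lower bound integrates against a smooth prior, as in the van Trees inequality~\citep{GL}. Like \citet{DB}, it controls sensitivity through the scores of a fixed prefix of each action's samples.

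\section{Preliminaries}\label{sec:prelim}

\subsection{Constrained MABs}

An \emph{instance} $\nu$ assigns to each action $a\in[K]$ a distribution on $[0,1]^{1+m}$, generating one reward and $m$ costs. Their means are $r(a)$ and $g_i(a)$. Different pulls are independent, but we allow the coordinates of one pull to be correlated. At round $t\in[T]$, the learner chooses a strategy $x_t$ in the simplex $\Delta_K$, draws $a_t\sim x_t$, and observes a reward and costs $g_{t,i}(a_t)$. The horizon $T$ and thresholds $\alpha_i\in[0,1]$ are known. A strategy is \emph{safe} if $g_i^\top x\le\alpha_i$ for all $i$, and $x^\star$ maximizes $r^\top x$ among safe strategies. The regret and the violation are
\[
R_T=\sum_{t\in[T]}r^\top(x^\star-x_t),\qquad
V_T=\max_{i\in[m]}\sum_{t\in[T]}\max\{0,g_i^\top x_t-\alpha_i\}.
\]
We require $V_T\le V$ with high probability, for a given budget $V\ge0$. To explore safely, we use the following assumption. It is weaker than that of \citet{BGSCM}, who assume that the strategy of largest margin and its exact costs are known.

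\begin{assumption}\label{ass:base}
The learner knows $x^\diamond\in\Delta_K$ and $\lambda\in(0,1]$ such that $g_i^\top x^\diamond\le\alpha_i-\lambda$ for all $i\in[m]$.
\end{assumption}

\subsection{Replicability in Learning}

All internal randomness comes from a seed $\xi$. The action $a_t$ is a fixed function of $x_t$ and of an independent part of $\xi$ that is first read after $x_t$ is chosen.

\begin{definition}[\citealp{BGSCM}]
An algorithm is \emph{$\rho$-replicable} on $\nu$ if two runs with the same seed and independent observations produce the same sequence $(x_1,\dots,x_T)$ with probability at least $1-\rho$.
\end{definition}

\subsection{Regular Instances}

Let $S\subseteq[K]$ and $B\subseteq[m]$ have sizes $s+1$ and $s$. Let $G$ be the matrix with rows $g_i^\top$, $i\in B$, and let $u(x)=\alpha_B-Gx$ be the \emph{slack} of $x$. The \emph{basis matrix} has rows $\one^\top$ and $g_i^\top$, $i\in B$, restricted to the columns in $S$. If it is invertible, it determines a vector $x^\star$ supported on $S$, and multipliers $\mu_0\in\R$ and $\mu\in\R^B$, through
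\[
\one^\top x^\star=1,\qquad u(x^\star)=0,\qquad\gamma(a)=0\ \ \forall a\in S,
\qquad\text{where }\gamma:=\mu_0\one+G^\top\mu-r.
\]
Let $\Sigma_a$ be the covariance of the costs in $B$ under action $a$. We set $\Sigma=\sum_ax^\star(a)\Sigma_a$ and $\sigma_i=\sqrt{\Sigma_{ii}}$.

\begin{definition}
An instance is \emph{regular} if, for some $(S,B)$, all the following are positive: the least singular value of the basis matrix; $x^\star(a)$ for $a\in S$; $\gamma(a)$ for $a\notin S$; $\mu_i$ for $i\in B$; $\alpha_i-g_i^\top x^\star$ for $i\notin B$; and the least eigenvalue of $\Sigma$. We let $\kappa$ be their minimum, and set $\kappa=0$ for other instances.
\end{definition}

Apart from $\Sigma\succ0$, this is ordinary nondegeneracy of a linear program. It holds for almost all means for which a safe strategy exists. The definition depends only on the vector $\psi$ of first and second moments, so we also apply it to estimates of $\psi$. By the definition of $\gamma$,
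\begin{equation}\label{eq:identity}
r^\top(x^\star-x)=\gamma^\top x+\mu^\top u(x)\qquad\forall x\in\Delta_K.
\end{equation}
Hence, on a regular instance, $x^\star$ is the unique optimum, $S$ is its support, and $B$ is its set of binding constraints.

\section{Warm-Up: The Geometry of the Regret Simplex}\label{sec:geometry}

In this section, we define $\Gamma$, state the two properties that tie it to replicability, and evaluate it. Unmarked vector norms are Euclidean. The proofs are in Appendix~\ref{app:geometry}.

\begin{definition}
A probability density $f$ on $\R^s$ is \emph{admissible} for $\mu$ if it is Lipschitz and vanishes outside $\cP_\mu=\{u\ge0:\mu^\top u\le1\}$. We let
\[
\Gamma_f=\int\|\Sigma^{1/2}\nabla f(u)\|\,du,\qquad
\Gamma(\mu,\Sigma)=\inf_{f\text{ admissible}}\Gamma_f.
\]
For a regular instance we write $\Gamma(\nu)$, with $\Gamma(\nu)=0$ if $s=0$.
\end{definition}

This is the functional form of the Cheeger constant of $\Sigma^{-1/2}\cP_\mu$, and it is the only form that we use. Rescaling $f$ shows that
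\begin{equation}\label{eq:mono}
\Gamma(\mu',\Sigma')\le bb'\,\Gamma(\mu,\Sigma)\qquad\text{whenever }\mu'\le b\mu\text{ and }\Sigma'\preceq b'^2\Sigma.
\end{equation}

An admissible density gives a way to round an estimate of the slack downward. One norm then controls both the probability that two runs disagree and the margin needed for safety. This avoids any union bound over the constraints.

\begin{lemma}\label{lem:round}
Let $f$ be admissible, let $\omega=\int uf(u)\,du\in\cP_\mu$, and let $\|z\|_f=\int|z^\top\nabla f(u)|\,du$.
\begin{enumerate}[(a),nosep]
\item For every $\beta>0$, there is a random map $\Round_{f,\beta}$ such that, for all $u,u'\in\R^s$, we have $u-\Round_{f,\beta}(u)\in\beta\cP_\mu$ almost surely and
$\Prob(\Round_{f,\beta}(u)\ne\Round_{f,\beta}(u'))\le\|u-u'\|_f/\beta$.
\item If a random vector $Z$ satisfies $\E[ZZ^\top]\preceq\Sigma$, then $\E\|Z\|_f^2\le\Gamma_f^2$.
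\item For all $z\in\R^s$ and all $i$, we have $|z_i|\le\omega_i\|z\|_f$ and $\sigma_i\le\omega_i\Gamma_f$.
\end{enumerate}
\end{lemma}

Conversely, any function that puts mass in a small copy of the regret simplex has a large gradient. This is a form of the fact that intersecting with a convex set does not increase perimeter.

\begin{lemma}\label{lem:cheeger}
Let $F:\R^s\to\R_{\ge0}$ be bounded and Lipschitz, with $F$ and $\nabla F$ integrable. For every $\epsilon>0$ and every translate $Q$ of $\epsilon\cP_\mu$,
\[
\int\|\Sigma^{1/2}\nabla F\|\ge\frac{\Gamma(\mu,\Sigma)}{\epsilon}\int_QF.
\]
\end{lemma}

To evaluate $\Gamma$, let $M=\diag(\mu)\,\Sigma\,\diag(\mu)$. Writing $P=\diag(p)$, define
\[
\Lambda=\sum_i\mu_i\sigma_i,\qquad
\Gamma_{\rm ind}=\Big(\sum_i(\mu_i\sigma_i)^{2/3}\Big)^{3/2},\qquad
\Gamma_0=\min_{p\in\Delta_s,\ p>0}\tr\Big[\big(P^{-1/2}MP^{-1/2}\big)^{1/2}\Big].
\]
The last objective equals $\tr[(M^{-1/2}PM^{-1/2})^{-1/2}]$, so it is convex in $p$.

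\begin{theorem}\label{thm:geometry}
For all $\mu>0$ and $\Sigma\succ0$,
\[
\max\Big\{\Lambda,\ \frac2e\,\Gamma_0\Big\}\le\Gamma\le\min\Big\{2\pi\,\Gamma_{\rm ind},\ 6\sqrt{\log(4s)}\,\Gamma_0\Big\}.
\]
If $\Sigma$ is diagonal, then $\Gamma_0=\Gamma_{\rm ind}$, and hence $\frac2e\Gamma_{\rm ind}\le\Gamma\le2\pi\Gamma_{\rm ind}$.
\end{theorem}

After $n$ samples, keeping one standard error of slack in each binding constraint costs $\Lambda/\sqrt n$ per round. The ratio $\Gamma/\Lambda\in[1,2\pi\sqrt s]$ thus measures the extra cost of agreeing on all the slacks at once. For independent costs with $\mu_i\sigma_i\propto i^{-b}$, it stays bounded as $s$ grows exactly when $b>3/2$. For equal values of $\mu_i\sigma_i$ and a common correlation $\tau\in[0,1)$, the uniform $p$ is optimal, and $\Gamma_0/\Lambda=\Theta(1+\sqrt{s(1-\tau)})$.

Finally, Equation~\eqref{eq:identity} at $x^\diamond$ gives $\|\mu\|_1\le1/\lambda$. Since $\sigma_i\le1/2$, we get $\Gamma\le\pi\sqrt s/\lambda$.

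\section{An Instance-Optimal Algorithm for Soft and Hard Constraints}\label{sec:upper}

In this section, we introduce the \emph{Cheeger Online Rounding Algorithm} (\alg). The algorithms of \citet{BGSCM} replicate all $K(m+1)$ means at full precision. Our observation is that only $s$ numbers need such precision, namely the slacks of the strategy being played. The linear program itself is needed only to convert a desired change in slack into a change in strategy. A crude estimate suffices for this, because its error is multiplied by the size of the change.

\subsection{Algorithm}

Let $C_0$ be a sufficiently large universal constant, and set
\begin{gather*}
L=T^{1/C_0},\qquad N=\lceil T^{2/5}\rceil,\qquad\zeta=T^{-1/6},\qquad\ell=\sqrt{\log(5/\delta)},\\
H=\lfloor\tfrac12\log_{16}T\rfloor,\qquad n_h=\lceil T/16^{h}\rceil,\qquad\epsilon_h=8^h/\sqrt T.
\end{gather*}
Epochs are numbered downward from $H$ to $0$, so that they get longer. The algorithm takes a \emph{fallback} $\mathcal B$, which can be any $(\rho/2)$-replicable algorithm that plays only safe strategies with probability at least $1-\delta/2$. Always playing $x^\diamond$ is one valid choice.

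\begin{algorithm}[ht]
\caption{\alg\ (execution stops after round $T$)}\label{alg:cora}
\begin{algorithmic}[1]
\Require $T,\rho,\delta$, budget $V$, baseline $(x^\diamond,\lambda)$, fallback $\mathcal B$, seed $\xi$
\State $\alpha_i\gets\alpha_i+V/T$ for all $i\in[m]$\label{line:raise}
\State Play $(1-\lambda)x^\diamond+\lambda\one/K$ for $\lceil T^{9/20}\rceil$ rounds\label{line:pilot}
\State \textbf{if} some action was drawn fewer than $N$ times \textbf{then} run $\mathcal B$ until the end
\State Estimate $\psi$ by empirical moments, using the first $N$ samples of each action
\State Get $\hat\psi$ by rounding each moment to the nearest point of a uniformly shifted grid of mesh $\zeta$\label{line:grid}
\State \textbf{if} $\kappa(\hat\psi)<1/L$ \textbf{then} run $\mathcal B$ until the end\label{line:test}
\State From $\hat\psi$, compute $S,B,\hat G,\hat\mu,\hat\Sigma$ and the optimum $\hat x$; \textbf{if} $B=\varnothing$ \textbf{then} play $\hat x$ until the end
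\State Let $J$ be the linear map such that $Jd$ is supported on $S$, $\one^\top Jd=0$ and $\hat GJd=d$
\State Choose $f$ admissible for $\hat\mu$ with $\hat\Gamma:=\int\|\hat\Sigma^{1/2}\nabla f\|\le1.001\,\Gamma(\hat\mu,\hat\Sigma)$, and let $\omega$ be its mean\label{line:f}
\State $x^\circ_H\gets\hat x-\epsilon_HJ\one$
\For{$h=H,H-1,\dots,0$}
\State \textbf{if} $\|x^\circ_h-\hat x\|_\infty>T^{-1/10}$ \textbf{then} play $x^\diamond$ until the end\label{line:guard}
\State Play $x^\circ_h$ for $n_h$ rounds, and record $e_t=(g_{t,i}(a_t)-\hat g_i(a_t))_{i\in B}$
\State $\bar u_h\gets\alpha_B-\hat Gx^\circ_h-\frac1{n_h}\sum_te_t$, summing over this epoch\label{line:est}
\State $y_h\gets\Round_{f,\beta_h}(\bar u_h)$, where $\beta_h=\frac{3}{2\rho}\hat\Gamma\epsilon_h$\label{line:round}
\State $d_h\gets y_h-\frac98\ell\hat\Gamma\epsilon_h\omega$, \quad $x^\circ_{h-1}\gets x^\circ_h+Jd_h$\label{line:step}
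\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cora} starts with a short \emph{pilot} (Lines~\ref{line:pilot}--\ref{line:grid}), which uses the grid rounding of \citet{ILPS}. If the estimated program is well conditioned (Line~\ref{line:test}), it fixes the shape of the rounding (Line~\ref{line:f}).\footnote{To make this a measurable function of $\hat\psi$, fix a countable $W^{1,1}$-dense family of densities admissible for $\one$, rescale them to $\cP_{\hat\mu}$, and take the first that qualifies.} Each epoch then estimates the current slack (Line~\ref{line:est}), rounds it downward (Line~\ref{line:round}), and uses up the rounded slack except for a safety margin (Line~\ref{line:step}). Subtracting $\hat g_i(a_t)$ in $e_t$ removes almost all the variance caused by sampling the actions. Each call to \Round\ or $\mathcal B$ uses a fresh part of the seed.

\begin{theorem}\label{thm:upper}
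Let $\rho,\delta\in(0,1)$ and $0\le V\le T^{5/6}$. Suppose that Assumption~\ref{ass:base} holds and that $T\ge\max\{2,K,m,1/\rho,1/\lambda,\log(5/\delta)\}^{C_0}$.
\begin{enumerate}[(a),nosep]
\item On every instance, \alg\ is $\rho$-replicable, and $V_T\le V$ with probability at least $1-\delta$.
\item If $\nu$ is regular and $T\ge(2/\kappa)^{C_0}$, then, with probability at least $1-\delta$, both $V_T\le V$ and
\[
R_T+\|\mu\|_1V\le\Big(\frac{25}{\rho}+37\sqrt{\log(5/\delta)}\Big)\Gamma(\nu)\sqrt T+2T^{9/20}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It has two further consequences. First, for $V=0$ and on any instance, with probability at least $1-\delta$ either the bound in (b) holds or $\mathcal B$ takes over right after the pilot. With \texttt{DEBORA-H}~\citep{BGSCM} as the fallback, \alg\ therefore keeps that algorithm's worst-case rate. Second, soft constraints need no baseline. If one sets $x^\diamond=\one/K$ and $\lambda=1$, then (b) holds with $V_T\le V+\lceil T^{9/20}\rceil$.

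\section{A Matching Lower Bound}\label{sec:lower}

No lower bound can hold at every instance, since an algorithm may simply play the optimum of one fixed instance. We show that such exceptions have measure zero.

Fix a regular instance $\nu$ with $s\ge1$. For $\theta\in\R^B$, define the \emph{tilted} instance $\nu_\theta$ by reweighting the distribution of each action in $S$ in proportion to $\exp(-\theta^\top\Sigma^{-1}z)$, where $z$ is the realized vector of costs in $B$. The other actions are unchanged. Tilting preserves supports and independence between coordinates. To first order, it adds $\theta$ to the slack of $x^\star$.

Given $c>0$ and budgets $0\le V=V(T)=o(T)$, let
\[
\cS_T=\Big\{V_T\le V\ \text{ and }\ R_T+\|\mu\|_1V\le c\,\Gamma\sqrt T/\rho\Big\},
\]
where $\mu$ and $\Gamma$ are those of the instance being played.

\begin{theorem}\label{thm:lower}
Let $\nu$ be regular with $s\ge1$, and let $\Theta$ be a sufficiently small open ball around $0$. For each $T$, take any algorithm that is $\rho$-replicable on $\nu_\theta$ for all $\theta\in\Theta$. Then, for every Lipschitz probability density $q$ with compact support in $\Theta$,
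\[
\limsup_{T\to\infty}\int\Prob_{\nu_\theta}(\cS_T)\,q(\theta)\,d\theta\le2\rho+3c.
\]
Consequently, $\liminf_T\Prob_{\nu_\theta}(\cS_T)\le2\rho+3c$ for almost every $\theta\in\Theta$.
\end{theorem}

The idea is that, for a fixed seed, the likely value of the average strategy divides most of $\Theta$ into cells. Small regret and violation confine each cell to a small regret simplex, so Lemma~\ref{lem:cheeger} forces a large total boundary. Within statistical distance $T^{-1/2}$ of this boundary, two runs often disagree. The proof, in Appendix~\ref{app:lower}, uses only the average strategy. The theorem thus holds even if violations in different rounds are allowed to cancel.

\begin{corollary}\label{cor:ae}
Consider the instances with independent Bernoulli rewards and costs, or those in which every action has a given finite support. For each $T$, take an algorithm that is $\rho$-replicable on an open set $\mathcal U$ of them. Then $\liminf_T\Prob_\nu(\cS_T)\le2\rho+3c$ for Lebesgue-almost every regular $\nu\in\mathcal U$ with $s\ge1$.
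\end{corollary}

For $\rho\le1/10$ and $c=1/5$, this bound is at most $4/5$. Together with Theorem~\ref{thm:upper}, it gives Equation~\eqref{eq:main}.

\begin{remark}[Side information]
The algorithm in Theorem~\ref{thm:lower} may know anything that does not depend on $\theta$. This includes $\nu$ itself, and any pair $(x^\diamond,\lambda)$ that satisfies Assumption~\ref{ass:base} strictly at $\nu$. The stronger assumption of \citet{BGSCM} is covered when tilting changes neither the strategy of largest margin nor its costs.

For an example, let $m=s$, $\alpha_i=1/2$ and $\lambda\le1/8$. Action $0$ has reward $0$ and deterministic costs $1/2-\lambda$. Each action $a\in[s]$ has reward $1$ and independent Bernoulli costs with means $g_i(a)=1/2+\lambda+\lambda\one\{i=a\}$. Action $0$ has the largest margin under all small tilts. The instance is regular, with $x^\star(a)=1/(2s+1)$ for $a\in[s]$, $\mu_i=1/(\lambda(2s+1))$ and $\sigma_i\ge1/4$. Theorem~\ref{thm:geometry} gives $\Gamma\ge\sqrt s/(17\lambda)$. The factors $1/\lambda$ and $1/\rho$ in their regret bound must therefore appear as a product.
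\end{remark}

\begin{remark}[Scope]
We do not characterize degenerate instances, and we have not optimized the exponent $C_0$. We also make no claim of computational efficiency: even for an explicit $f$, evaluating \Round\ may take time exponential in $s$.
\end{remark}

\appendix

\section{Proofs Omitted from Section~\ref{sec:geometry}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
(a) Take a Poisson process of unit intensity on $\R^s\times\R_{\ge0}\times\R_{\ge0}$, with points $(y,b,t)$. The set $D_u=\{(y,b):0\le b<f((u-y)/\beta)\}$ has volume $\beta^s$. Among the points with $(y,b)\in D_u$, select the one with least $t$, and let $\Round_{f,\beta}(u)$ be its coordinate $y$. Then $f((u-y)/\beta)>0$, so $u-y\in\beta\cP_\mu$.

The first point over $D_u\cup D_{u'}$ is uniform on that set, and the two outputs agree if it lies in $D_u\cap D_{u'}$. They therefore differ with probability at most
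\[
\frac{|D_u\triangle D_{u'}|}{\beta^s}=\int\Big|f\Big(w+\frac{u'-u}{\beta}\Big)-f(w)\Big|\,dw\le\frac{\|u-u'\|_f}{\beta}.
\]
The last step integrates the directional derivative of $f$ along the segment.

(b) By Minkowski's integral inequality,
$(\E\|Z\|_f^2)^{1/2}\le\int(\E[(Z^\top\nabla f)^2])^{1/2}\le\Gamma_f$.

(c) Let $f_i$ be the $i$-th marginal density of $f$. Integrating $z^\top\nabla f$ over all the other coordinates gives $z_if_i'$. Since $f_i$ has compact support,
\[
\|z\|_f\ge|z_i|\int|f_i'|\ge2|z_i|\max f_i.
\]
A density on $\R_{\ge0}$ bounded by $b$ has mean at least $1/(2b)$. Thus $2\max f_i\ge1/\omega_i$, which proves the first claim. For the second, apply it to $Z\sim\mathcal N(0,\Sigma)$, take second moments, and use (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheeger}]
Let $\{u:n^\top u\ge b\}$ be one of the $s+1$ half-spaces defining $Q$, normalized so that $\|\Sigma^{1/2}n\|=1$. For $\eta>0$, let $\chi(u)=\min\{1,\max\{0,(n^\top u-b)/\eta\}\}$. Its gradient is a nonnegative multiple of $n$. Integration by parts and the Cauchy--Schwarz inequality give
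\[
\int F\,\|\Sigma^{1/2}\nabla\chi\|=-\int F\,n^\top\Sigma\nabla(1-\chi)=\int(1-\chi)\,n^\top\Sigma\nabla F\le\int(1-\chi)\|\Sigma^{1/2}\nabla F\|.
\]
By the product rule, $\int\|\Sigma^{1/2}\nabla(F\chi)\|\le\int\|\Sigma^{1/2}\nabla F\|$. Repeat this for every half-space. We obtain a Lipschitz function $F_\eta\ge0$ that vanishes outside $Q$. After translating, rescaling and normalizing $F_\eta$, the definition of $\Gamma$ gives
\[
\int\|\Sigma^{1/2}\nabla F\|\ge\int\|\Sigma^{1/2}\nabla F_\eta\|\ge\frac\Gamma\epsilon\int F_\eta.
\]
Finally, $\int F_\eta\to\int_QF$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
The change of variables $u_i\mapsto\mu_iu_i$ preserves all the quantities in the statement. We may thus assume that $\mu=\one$ and $\Sigma=M$.

\emph{The bound by $\Lambda$.} For every admissible $f$, Lemma~\ref{lem:round}(c) gives $\sum_i\sigma_i\le\Gamma_f\sum_i\omega_i\le\Gamma_f$.

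\emph{The bound by $\Gamma_{\rm ind}$.} Let $w_i=(\sigma_i/\Gamma_{\rm ind})^{2/3}$, so that $\sum_iw_i=1$. The density $f(u)=\prod_i\frac2{w_i}\sin^2(\pi u_i/w_i)$ on $\prod_i[0,w_i]$ is admissible. Under $f$, the coordinates of $\nabla\log f$ are independent and centered, with variances $4\pi^2/w_i^2$. Hence
\[
\Gamma_f^2\le\E_f\|M^{1/2}\nabla\log f\|^2=4\pi^2\sum_i\frac{\sigma_i^2}{w_i^2}=4\pi^2\Gamma_{\rm ind}^2.
\]

\emph{The minimizer of the convex program.} Let $W=(P^{-1/2}MP^{-1/2})^{1/2}$. Since $\tr W\ge\sigma_i/\sqrt{p_i}$ for each $i$, the minimum is attained at some $p>0$. We have
\[
d\tr W=\tfrac12\tr\big(W^{-1}d(W^2)\big),\qquad
d(W^2)=-\tfrac12\big(P^{-1}dP\,W^2+W^2P^{-1}dP\big),
\]
so $\partial\tr W/\partial p_i=-W_{ii}/(2p_i)$. At the minimizer these derivatives are all equal. Therefore
\begin{equation}\label{eq:kkt}
W_{ii}=\Gamma_0\,p_i\qquad\forall i.
\end{equation}
If $M$ is diagonal, this says that $\sigma_i=\Gamma_0p_i^{3/2}$, and so $\Gamma_0=\Gamma_{\rm ind}$. In the rest of the proof, $p$ is the minimizer and $A=P^{1/2}WP^{1/2}$. From $M=P^{1/2}W^2P^{1/2}$ and Equation~\eqref{eq:kkt},
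\[
A_{ii}=\Gamma_0p_i^2,\qquad AM^{-1}A=P,\qquad\tr(A^{-1}M)=\Gamma_0.
\]

\emph{The lower bound by $\Gamma_0$.} Let $\varphi_i(u)=1-2e^{-u_i/p_i}$, and consider the vector field $X=A\varphi$. On $\cP_{\one}$ we have $|\varphi_i|\le1$, so $\|M^{-1/2}X\|^2=\varphi^\top P\varphi\le1$. On the same set, Jensen's inequality gives
\[
\operatorname{div}X=2\Gamma_0\sum_ip_ie^{-u_i/p_i}\ge2\Gamma_0e^{-\sum_iu_i}\ge\frac2e\Gamma_0.
\]
Hence $\frac2e\Gamma_0\le\int f\operatorname{div}X=-\int X^\top\nabla f\le\Gamma_f$ for every admissible $f$.

\emph{The upper bound by $\Gamma_0$.} Let $F$ be the density of $\mathcal N(0,A/\Gamma_0)$. By the Cauchy--Schwarz inequality, $\int\|M^{1/2}\nabla F\|\le(\Gamma_0\tr(A^{-1}M))^{1/2}=\Gamma_0$. Coordinate $i$ has variance $p_i^2$. For $t=\sqrt{2\log(4s)}$, the box $\prod_i[-tp_i,tp_i]$ thus has mass at least $1/2$. This box lies in a translate of $2t\cP_{\one}$. Lemma~\ref{lem:cheeger} gives $\Gamma\le4t\Gamma_0\le6\sqrt{\log(4s)}\,\Gamma_0$.
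\end{proof}

\section{Proofs Omitted from Section~\ref{sec:upper}}\label{app:upper}

We write $\poly(L)$ for a quantity bounded by $L^C$, where $C$ is universal and does not depend on $C_0$. By assumption, $2$, $K$, $m$, $1/\rho$, $1/\lambda$ and $\ell^2$ are at most $L$. We use finitely many inequalities of the form $\poly(L)\le T^b$ with a fixed $b>0$, and choose $C_0$ so that they all hold. Notice that
\begin{equation}\label{eq:scales}
T^{-1/8}/8\le\epsilon_H\le T^{-1/8},\qquad n_h\epsilon_h^2\ge4^h,\qquad n_H\le16\sqrt T+1.
\end{equation}

\begin{lemma}\label{lem:stable}
Consider two choices of moments and thresholds, with entries in $[-1,2]$, that differ by at most $\zeta$ entrywise. If the first has $\kappa\ge1/L$, then the second is regular with the same $(S,B)$. Their values of $x^\star,\mu,\Sigma,\kappa$ differ by at most $\poly(L)\zeta$. Their values of each $\mu_i$ and of $\Gamma$ are at most $\poly(L)$ and agree within a factor $1.001$.
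\end{lemma}

\begin{proof}
Let $D,D'$ be the two basis matrices for $(S,B)$. In operator norm, $\|D^{-1}\|\le L$ and $\|D-D'\|\le L\zeta$. Thus $D'$ is invertible and $\|D'^{-1}-D^{-1}\|\le2L^3\zeta$. The basic solutions are $D^{-1}(1,\alpha_B)$ and $D^{-\top}r_S$. They have norm at most $\poly(L)$ and change by at most $\poly(L)\zeta$. Hence $\Sigma$ and every quantity in the definition of $\kappa$ change by at most $\poly(L)\zeta$. These quantities were at least $1/L$, so they remain positive. The last sentence follows from $\mu_i\ge1/L$, $\Sigma\succeq I/L$, Equation~\eqref{eq:mono} and Theorem~\ref{thm:geometry}.
\end{proof}

In the next three lemmas, slacks and safety refer to the thresholds after Line~\ref{line:raise}. Let $\cE$ be the \emph{clean event} that the pilot draws every action at least $N$ times and that $\|\hat\psi-\psi\|_\infty\le\zeta$.

\begin{lemma}\label{lem:pilot}
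The pilot strategy is safe, and $\Prob(\cE^c)\le\min\{\rho/100,\delta/2\}$. Two runs obtain different values of $\hat\psi$ with probability at most $\rho/100$.
\end{lemma}

\begin{proof}
Since $\alpha_i-\lambda\ge0$, the $i$-th cost of the pilot strategy is at most $(1-\lambda)(\alpha_i-\lambda)+\lambda\le\alpha_i$. Each action is drawn at least $T^{9/20}/L^2\ge2N$ times in expectation. There are $\poly(L)$ moments, and rounding moves each by at most $\zeta/2$. The Chernoff and Hoeffding bounds give
\[
\Prob(\cE^c)\le Ke^{-N/4}+\poly(L)\,e^{-N\zeta^2/2}.
\]
This is small enough, because $N\zeta^2\ge T^{1/15}$, $\rho\ge1/L$ and $\delta\ge e^{-L}$.

The two runs draw the same pilot actions. Their empirical values of a moment differ by at most $N^{-1/2}$ in expectation. A shifted grid separates two numbers at distance $b$ with probability at most $b/\zeta$. The two values of $\hat\psi$ thus differ with probability at most $\poly(L)T^{-1/30}\le\rho/100$.
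\end{proof}

Suppose now that $\cE$ holds, that the test in Line~\ref{line:test} is passed, and that $B\ne\varnothing$. By Lemma~\ref{lem:stable}, the true instance is regular with the same $(S,B)$. Every $x^\circ_h$ is supported on $S$ and sums to one. If it passes the guard in Line~\ref{line:guard}, then it is a strategy, because $\hat x(a)\ge1/L$ on $S$. It also satisfies the constraints outside $B$, whose estimated slacks at $\hat x$ are at least $1/L$. Moreover, given the past,
\begin{equation}\label{eq:cov}
\sum_ax^\circ_h(a)\Sigma_a\preceq\E[e_te_t^\top]\preceq\hat\Sigma+\poly(L)T^{-1/10}I\preceq1.01\,\hat\Sigma.
\end{equation}
Let $Z_h=\bar u_h-u(x^\circ_h)$. Since $\E e_t=(G-\hat G)x^\circ_h$, we have $Z_h=-\frac1{n_h}\sum_t(e_t-\E e_t)$, and the summands are i.i.d.\ given the history before the epoch.

\begin{lemma}\label{lem:conc}
Given such a pilot, with probability at least $1-\delta/2$, every completed epoch $h\ge1$ has $\|Z_h\|_f\le\ell\hat\Gamma\epsilon_h$.
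\end{lemma}

\begin{proof}
Let $\tau=\ell\epsilon_h/2$, and fix $w$ with $w^\top\hat\Sigma w=1$. Then $\|w\|\le\sqrt L$, so $\tau|w^\top(e_t-\E e_t)|\le\poly(L)T^{-1/8}\le1$. For $|z|\le1$ we have $e^z\le1+z+0.72z^2$. With Equation~\eqref{eq:cov}, this gives
\[
\E\exp(n_h\tau|w^\top Z_h|)\le2e^{n_h\tau^2}.
\]
The ratio $\|Z_h\|_f/\hat\Gamma$ is an average of such quantities $|w^\top Z_h|$: take $w=\nabla f/\|\hat\Sigma^{1/2}\nabla f\|$, weighted by the probability density $\|\hat\Sigma^{1/2}\nabla f\|/\hat\Gamma$. By Jensen's inequality, $\E\exp(n_h\tau\|Z_h\|_f/\hat\Gamma)\le2e^{n_h\tau^2}$. Markov's inequality and Equation~\eqref{eq:scales} yield
\[
\Prob(\|Z_h\|_f>2\tau\hat\Gamma)\le2e^{-n_h\tau^2}\le2(\delta/5)^{4^{h-1}}.
\]
The sum over $h\ge1$ is at most $\delta/2$.
\end{proof}

\begin{lemma}\label{lem:track}
On the event of Lemma~\ref{lem:conc}, the guard is never triggered, $0\le u(x^\circ_H)\le2\epsilon_H\one$, and
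\begin{equation}\label{eq:track}
u(x^\circ_{h-1})\in\Big(\frac3{2\rho}+\frac{9\ell}4\Big)\hat\Gamma\epsilon_h\,\cP_{\hat\mu}\qquad\forall h\in[H].
\end{equation}
In particular, every $x^\circ_h$ is safe.
\end{lemma}

\begin{proof}
Since $\|J\|\le L$, the vector $x^\circ_H$ passes the guard. Its estimated slack is $\epsilon_H\one$. Its true slack differs from this by at most $\zeta\le\epsilon_H$ in each coordinate.

Assume that the claims hold for $x^\circ_H,\dots,x^\circ_h$. Since $\hat GJ=I$,
\begin{equation}\label{eq:step}
u(x^\circ_{h-1})=u(x^\circ_h)-GJd_h=(\bar u_h-y_h)+\Big[\tfrac98\ell\hat\Gamma\epsilon_h\omega-Z_h-(G-\hat G)Jd_h\Big].
\end{equation}
By Lemma~\ref{lem:round}(a,c), we have $\bar u_h-y_h\in\beta_h\cP_{\hat\mu}$ and $|Z_{h,i}|\le\ell\hat\Gamma\epsilon_h\omega_i$ for all $i$.

It remains to bound the last term. We have $\cP_{\hat\mu}\subseteq[0,L]^s$ and $\hat\Gamma\le\poly(L)$. The inductive hypothesis thus gives $\|u(x^\circ_h)\|\le\poly(L)\epsilon_h$, and hence $\|d_h\|\le\poly(L)\epsilon_h$. The exponent does not depend on $h$, because the bound in Equation~\eqref{eq:track} is explicit. Lemma~\ref{lem:round}(c) also gives $\hat\Gamma\omega_i\ge\hat\Sigma_{ii}^{1/2}\ge L^{-1/2}$. As $\ell\ge1$,
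\[
\big|\big((G-\hat G)Jd_h\big)_i\big|\le\poly(L)\,\zeta\epsilon_h\le\tfrac18\ell\hat\Gamma\epsilon_h\omega_i.
\]
The bracket in Equation~\eqref{eq:step} therefore lies coordinatewise between $0$ and $\frac94\ell\hat\Gamma\epsilon_h\omega$. Since $\omega\in\cP_{\hat\mu}$, Equation~\eqref{eq:track} follows. Finally, $\|x^\circ_{h-1}-\hat x\|\le\poly(L)\sum_{j\le H}\epsilon_j\le T^{-1/10}$, so the next guard is passed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Replicability.} By Lemma~\ref{lem:pilot}, except with probability $\rho/50$, the two runs have the same $\hat\psi$ and $\cE$ holds. If they call $\mathcal B$, they then differ with probability at most $\rho/2$. If $B=\varnothing$, they never differ.

Otherwise, suppose that they enter epoch $h\ge1$ with the same $x^\circ_h$ and pass the guard. They draw the same actions and observe conditionally independent costs. By Equation~\eqref{eq:cov}, the difference $\bar u_h-\bar u_h'$ of their estimates has second-moment matrix
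\[
\frac2{n_h}\sum_ax^\circ_h(a)\Sigma_a\preceq\frac{2.02}{n_h}\hat\Sigma.
\]
By Lemma~\ref{lem:round}(a,b) and Equation~\eqref{eq:scales}, they obtain different values of $y_h$ with probability at most $\hat\Gamma\sqrt{2.02/n_h}/\beta_h\le0.95\rho\,2^{-h}$. Equal values of $y_h$ give the same $x^\circ_{h-1}$, and the horizon is reached before epoch $0$ is complete. The total probability of disagreement is at most $\rho/50+0.95\rho\le\rho$.

\emph{Violation.} The event $\cE$ fails with probability at most $\delta/2$. Given $\cE$, all strategies are safe for the raised thresholds with probability at least $1-\delta/2$. This follows from the guarantee of $\mathcal B$, from Lemma~\ref{lem:stable} if $B=\varnothing$, or from Lemmas~\ref{lem:conc} and~\ref{lem:track}. On this event, $V_T\le V$.

\emph{Regret.} Let $R_T'$ and $\Gamma'$ denote the regret and the constant for the raised thresholds. Work on the event above, and suppose that the test in Line~\ref{line:test} is passed. If $B=\varnothing$, only the pilot incurs regret. Otherwise, by Equation~\eqref{eq:identity}, a round of epoch $h$ costs $\mu^\top u(x^\circ_h)$. Lemma~\ref{lem:stable} and Line~\ref{line:f} give $\hat\Gamma\mu^\top u\le1.01\Gamma'$ for all $u\in\cP_{\hat\mu}$. Moreover,
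\[
\sum_{h=1}^Hn_{h-1}\epsilon_h\le16\sqrt T\sum_{h\ge1}2^{-h}+\sum_{h\le H}\epsilon_h\le16\sqrt T+2.
\]
Epoch $H$ costs at most $\poly(L)T^{3/8}$ by Equation~\eqref{eq:scales}. Adding the pilot and using Lemma~\ref{lem:track},
\[
R'_T\le1.01\Big(\frac{24}\rho+36\ell\Big)\Gamma'\sqrt T+2T^{9/20}.
\]
Under the hypothesis of (b), $\kappa\ge2/L$. Since $V/T\le\zeta$, Lemma~\ref{lem:stable} shows that the test is passed on $\cE$. It also shows that raising the thresholds preserves $(S,B)$, hence $\mu$, and that $\Gamma'\le1.001\Gamma(\nu)$. By Equation~\eqref{eq:identity}, it raises the optimal value by exactly $\|\mu\|_1V/T$. Thus $R'_T=R_T+\|\mu\|_1V$, which proves (b).
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:lower}}\label{app:lower}

Quantities with a superscript $\theta$ refer to $\nu_\theta$, and the others refer to $\nu$. Moments depend smoothly on $\theta$. By continuity and Equation~\eqref{eq:mono}, we can take $\Theta$ so small that every $\nu_\theta$ is regular with the same $(S,B)$, and
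\begin{equation}\label{eq:local}
\mu^\theta\ge\mu/1.005,\qquad\Gamma(\nu_\theta)\le1.01\Gamma,\qquad\sum_ax^\star(a)\Sigma^\theta_a\preceq1.01\Sigma.
\end{equation}
Given $\epsilon>0$ and $v\ge0$, the set of parameters that \emph{accept} a strategy $x$ is
\[
\cA(x)=\big\{\theta\in\Theta:\ u^\theta(x)+v\one\ge0,\ \ (\gamma^\theta)^\top x+(\mu^\theta)^\top(u^\theta(x)+v\one)\le\epsilon\big\}.
\]

\begin{lemma}\label{lem:local}
Suppose that $\epsilon$, $v$ and the radius of $\Theta$ are below a positive constant depending only on $\nu$. If $\cA(x)\ne\varnothing$, then $x(a)\le1.005x^\star(a)$ for all $a\in S$, and $\cA(x)$ lies in a translate of $1.01\epsilon\cP_\mu$.
\end{lemma}

\begin{proof}
If $\theta\in\cA(x)$, then
\begin{equation}\label{eq:accept}
0\le(\gamma^\theta)^\top x\le\epsilon,\qquad u^\theta(x)+v\one\in1.005\epsilon\cP_\mu.
\end{equation}
The only strategy with $\gamma^\top x=0$ and $u(x)=0$ is $x^\star$. By compactness, all $x$ with $\cA(x)\neq\varnothing$ therefore tend uniformly to $x^\star$ as $\epsilon$, $v$ and the radius tend to zero. This proves the first claim.

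The Jacobian of $\theta\mapsto u^\theta(x)$ is $\sum_{a\in S}x(a)\Sigma_a^\theta\Sigma^{-1}$, which equals $I$ at $(\theta,x)=(0,x^\star)$. For any fixed $\eta\in(0,1)$, we may thus assume that it is within $\eta$ of $I$ in operator norm throughout $\Theta$. Fix $\theta_0\in\cA(x)$. Since $\Theta$ is convex, every $\theta\in\cA(x)$ satisfies
\[
\theta-\theta_0=u^\theta(x)-u^{\theta_0}(x)+z,\qquad\|z\|\le\eta\|\theta-\theta_0\|.
\]
By Equation~\eqref{eq:accept}, $\|z\|\le\frac\eta{1-\eta}\,1.005\epsilon\operatorname{diam}(\cP_\mu)$. If $\eta$ is small enough in terms of $\mu$, the ball of this radius fits in a translate of $0.005\epsilon\cP_\mu$. Hence $\cA(x)$ lies in a translate of $1.005\epsilon\cP_\mu+0.005\epsilon\cP_\mu=1.01\epsilon\cP_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\epsilon=1.01c\,\Gamma/(\rho\sqrt T)$ and $v=V/T$. Lemma~\ref{lem:local} applies for all large $T$. Let $\bar x=\frac1T\sum_tx_t$. By Equations~\eqref{eq:identity} and~\eqref{eq:local}, the event $\cS_T$ under $\nu_\theta$ implies $\theta\in\cA(\bar x)$.

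\emph{Step 1: limiting the number of samples.} Generate in advance an i.i.d.\ sequence of observations for each action, to be read in order. For $a\in S$, let $N_a=\lfloor1.01Tx^\star(a)\rfloor$. Define $Y=\bar x$ if each $a\in S$ is drawn at most $N_a$ times. Otherwise let $Y=\bot$, with $\cA(\bot)=\varnothing$.

The number of draws of $a$ minus $T\bar x(a)$ is a sum of martingale differences, with variance at most $T/4$. If $\cS_T$ holds and $Y=\bot$, then by Lemma~\ref{lem:local} this sum exceeds $0.005Tx^\star(a)$ for some $a\in S$. Chebyshev's inequality gives, uniformly in $\theta$,
\begin{equation}\label{eq:trunc}
\Prob_{\nu_\theta}(\cS_T)\le\Prob_{\nu_\theta}(\theta\in\cA(Y))+\mathcal O(1/T).
\end{equation}

\emph{Step 2: fixing the seed.} Given $\xi$, the variable $Y$ depends only on the first $N_a$ observations of each $a\in S$, and on observations of other actions, whose law does not depend on $\theta$. The laws of $Y$ for different $\theta$ are thus mutually absolutely continuous, and they have the same countable set of atoms. For an atom $y$, let $p_y(\theta)=\Prob_{\nu_\theta}(Y=y\mid\xi)$. Two runs with seed $\xi$ have different values of $Y$ with probability
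\[
D_\xi(\theta)=1-\sum_yp_y(\theta)^2\ge\sum_yp_y(\theta)(1-p_y(\theta)).
\]
The seed and the strategies determine the actions, and hence $Y$. Replicability therefore gives $\E_\xi D_\xi(\theta)\le\rho$.

The score of the observations that determine $Y$ is centered. By Equation~\eqref{eq:local}, its covariance is
\[
\sum_{a\in S}N_a\Sigma^{-1}\Sigma_a^\theta\Sigma^{-1}\preceq1.01^2\,T\,\Sigma^{-1}.
\]
The gradient $\nabla p_y$ is the covariance of this score with $\one\{Y=y\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:grad}
\|\Sigma^{1/2}\nabla p_y\|\le1.01\sqrt{T\,p_y(1-p_y)}.
\end{equation}

\emph{Step 3: smoothing the cells.} Let $\phi(p)=\frac8\pi\int_0^p\sqrt{z(1-z)}\,dz$, and let $F_y=\phi(p_y)$. Since $\phi(p)\le\frac4\pi p$, and by Equation~\eqref{eq:grad},
\begin{equation}\label{eq:sum}
\sum_yF_y\le\frac4\pi,\qquad\sum_y\|\Sigma^{1/2}\nabla F_y\|\le1.01\cdot\frac8\pi\sqrt T\,D_\xi.
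\end{equation}
We also claim that
\begin{equation}\label{eq:mass}
\sum_yF_y(\theta)\one\{\theta\in\cA(y)\}\ge\Prob_{\nu_\theta}(\theta\in\cA(Y)\mid\xi)-2D_\xi(\theta).
\end{equation}
If $D_\xi(\theta)\ge1/2$, the right-hand side is at most zero. Otherwise, some atom has $p_y\ge1-D_\xi>1/2$. If $\theta\notin\cA(y)$, the probability on the right is at most $D_\xi$, and the claim again holds. If $\theta\in\cA(y)$, the left-hand side is at least $\phi(p_y)\ge p_y\ge1-D_\xi$. Here $\phi(p)\ge p$ on $[1/2,1]$ because $\phi$ is concave there and fixes both endpoints.

\emph{Step 4: isoperimetry.} Apply Lemma~\ref{lem:cheeger} to $F_yq$, with the translate given by Lemma~\ref{lem:local}:
\[
\frac{\Gamma}{1.01\epsilon}\int_{\cA(y)}F_yq\le\int q\,\|\Sigma^{1/2}\nabla F_y\|+\int F_y\|\Sigma^{1/2}\nabla q\|.
\]
Sum over $y$, use Equations~\eqref{eq:sum} and~\eqref{eq:mass}, and average over $\xi$. Substituting the value of $\epsilon$,
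\[
\frac{\rho\sqrt T}{1.01^2c}\Big(\int\Prob_{\nu_\theta}(\theta\in\cA(Y))\,q(\theta)\,d\theta-2\rho\Big)\le1.01\cdot\frac8\pi\,\rho\sqrt T+\frac4\pi\int\|\Sigma^{1/2}\nabla q\|.
\]
The last term does not depend on $T$, and $1.01^3\cdot8/\pi<3$. With Equation~\eqref{eq:trunc}, this proves the first statement.

By Fatou's lemma, $\int\liminf_T\Prob_{\nu_\theta}(\cS_T)\,q(\theta)\,d\theta\le2\rho+3c$ for every such $q$. Letting $q$ concentrate at the Lebesgue points of the integrand proves the second statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Use logits as coordinates in the Bernoulli case, and log-probabilities modulo constants in the case of finite support. These smooth changes of coordinates preserve null sets. Fix $(S,B)$ with $B\ne\varnothing$. The regular instances in $\mathcal U$ with this pair form an open set. Let $\mathcal Z$ be its Borel subset on which $\liminf_T\Prob_\nu(\cS_T)>2\rho+3c$.

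In these coordinates, tilting is a translation by a linear function of $\theta$, which is injective because $\Sigma\succ0$. Its image is a subspace $\mathcal W$ that depends only on $(S,B)$. By Theorem~\ref{thm:lower}, every point of $\mathcal Z$ has a neighborhood in its coset of $\mathcal W$ that meets $\mathcal Z$ in a null set. Countably many such neighborhoods cover the intersection of $\mathcal Z$ with a given coset, so this intersection is null. By Fubini's theorem, $\mathcal Z$ is null. There are finitely many pairs $(S,B)$, which concludes the proof.
\end{proof}

\end{document}
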